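# Worst-Case Time of Mass Splitting on the Best Digraph: Exponential Exactly When n Is a Prime or Twice a Prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mass splitting algorithm of Rikos and Hadjicostis, $n$ integer-valued tokens walk at random on a strongly connected digraph with $n$ nodes and level their values when they meet. The expected convergence time has a bound that is independent of the initial values. We ask how small this bound can be when the digraph is chosen as favorably as possible and the algorithm's equal transmission probabilities are kept. For large $n$, the answer depends on the factorization of $n$. If $n$ is a prime or twice a prime, the best bound is $\exp(\Theta(n))$. For every other large $n$, we construct a digraph on which the unmodified algorithm converges in expected time $\exp(O(\log^{12}n))$ from all initial values. The lower bounds require initial values of unrestricted size.

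**Keywords:** Quantized average consensus, mass splitting, finite-time convergence, digraphs, random walks.

## I. INTRODUCTION

Computing an average through local exchanges is a basic task in networks of sensors, vehicles and processors. When messages and memories hold only integers, the agents settle for the floor or the ceiling of the average. Randomized protocols for this task are available for undirected and directed networks [1]–[3], with convergence estimates that grow with the spread of the initial values.

The mass splitting algorithm [4] offers a different kind of guarantee. Its convergence proof waits until all $n$ tokens meet at one node, and this event levels any initial values at once. The resulting bound is very large, but it does not deteriorate when the inputs grow or, equivalently, when the quantizer is refined. The guarantee for the later variant in [5] depends on the total initial error.

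A bound valid for all inputs is closely tied to exact averaging in finite time, which is known to involve arithmetic. Symmetric pairwise gossip can average exactly only when $n$ is a power of two [6]. Averaging in groups of fewer than $n$ agents can do so for every composite $n$ [7]. These works choose the interactions deliberately. For random pairwise interactions, [8] proves almost sure termination when $n$ is a power of two and determines the termination time for $n=4$.

In this paper, we ask how fast mass splitting can be for all inputs simultaneously, if the digraph may be chosen but the algorithm may not be changed. For prime $n$, we show that the meeting of all tokens cannot be avoided, and that it takes exponential time on every digraph. For twice a prime, exponential time is again necessary, although $n$ is composite. The main contribution is that these are the only two obstructions: every other sufficiently large $n$ admits a digraph with a quasi-polynomial bound. We are not aware of an earlier input-independent bound for this algorithm that is subexponential on any family of digraphs.

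## II. PRELIMINARIES

Let $\mathcal G_d$ be a static, strongly connected digraph with nodes $v_1,\dots,v_n$, $n\ge3$, and no self-edges. Let $\mathcal D_j^+$ be the out-degree of $v_j$. The matrix $\mathcal B=[b_{lj}]$ has $b_{lj}=1/(1+\mathcal D_j^+)$ if $v_l$ is $v_j$ or one of its out-neighbors, and $b_{lj}=0$ otherwise. Note that $b_{lj}\le1/2$. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the unit vectors.

Algorithm 1 of [4] can be stated as follows.

**Initialization.** Node $v_j$ holds one token, carrying the piece $y_j[0]\in\mathbb Z$.

**Step 1. Updating.** A node holding $z_j[k]>0$ tokens of total mass $y_j[k]$ sets its state to $q_j^s[k]=\lfloor y_j[k]/z_j[k]\rfloor$. An empty node keeps its state.

**Step 2. Splitting.** The node divides its mass among its tokens, in integer pieces that differ by at most one.

**Step 3. Transmitting.** Each token at $v_j$ independently moves to $v_l$ with probability $b_{lj}$.

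The tokens perform independent random walks, whatever they carry. We also use the *unrounded process*, in which every token at $v_j$ receives the exact *value* $y_j[k]/z_j[k]$.

## III. PROBLEM FORMULATION

Let $q=\sum_jy_j[0]/n$. Let $T$ be the least $k_0$ such that $q_j^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}$ for all $j$ and all $k\ge k_0$. Define

$$W(\mathcal G_d)=\sup_{y[0]\in\mathbb Z^n}\mathbb E\,T,\qquad W_n=\min_{\mathcal G_d}W(\mathcal G_d),$$

where the minimum is over strongly connected digraphs with $n$ nodes.

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$:*

*(a) if $n$ is prime, then $2^{n-1}\le W_n\le C4^n$;*

*(b) if $n$ is twice a prime, then $\exp(n/20000)\le W_n\le C4^n$;*

*(c) otherwise, $W_n\le\exp(C\log^{12}n)$.*

**Example 1.** Let four tokens carry $(8,0,0,0)$ on the complete digraph. Meetings of the pairs $\{1,2\}$ and $\{3,4\}$ give $(4,4,0,0)$. Meetings of $\{1,3\}$ and $\{2,4\}$ then give $(2,2,2,2)$. In the unrounded process, these two steps average every input without bringing all tokens together. Part (c) requires a pattern with this property that also occurs by chance reasonably often.

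**Remark 1.** Call the pieces *level* if they differ by at most one. Level pieces lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$ and remain level. Each node is then permanently correct from the next time it holds a token.

## IV. CONVERGENCE FOR PRIMES AND TWICE PRIMES

For a prime $p$, let $\sigma_p$ be the first time at which some node holds a positive multiple of $p$ tokens. The first proposition adapts the denominator argument of [6], [7].

**Proposition 1.** *If $p$ divides $n$, then $W(\mathcal G_d)\ge\mathbb E\,\sigma_p$.*

*Proof.* Fix $k$ and take $y[0]=(\Lambda,0,\dots,0)$ with $\Lambda=(n!)^{k+1}$. All divisions up to time $k$ are exact. At times $t\le k$ with $t<\sigma_p$, the state of an occupied node is $\Lambda$ times a fraction whose denominator is not divisible by $p$. It therefore differs from the integer $q=\Lambda/n$. Hence $T\ge\min(\sigma_p,k+1)$, and we let $k\to\infty$. ∎

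When $n=2p$, a node can hold half of the tokens early on, as the center of a star may at time 1. We show that such opportunities cannot keep recurring.

**Proposition 2.** *If $n=2p$ is sufficiently large, then $\mathbb E\,\sigma_p\ge\exp(n/20000)$ on every strongly connected digraph.*

*Proof.* For a node $v$, let $U_v$ be the set of nodes from which a token moves to $v$ with probability $1/2$. From other nodes this probability is at most $1/3$.

A walk in $U_v$ leaves $U_v$ within two steps with probability at least $1/4$. Indeed, it moves to $v$ with probability $1/2$. If $v\in U_v$, then $v$ has a single out-neighbor $v'$, to which the walk moves with probability $1/2$. We have $v'\notin U_v$, since otherwise no edge would leave $\{v,v'\}$. Consequently, for any walk, the probabilities of being outside $U_v$ at three consecutive times sum to at least $1/4$.

Let $X_t$ be a walk with a uniformly random start. Call $t$ *critical* if $\Pr(X_t\notin U_v)<1/33$ for some $v$. Suppose that $t$ is critical and $t'\ge t+3$. With probability above $32/33$, the node $X_t$ has out-degree one. From such a node, the walk first moves to the out-neighbor after one, two or three steps, each with probability at least $1/8$. Applying the previous observation to the walk from that out-neighbor gives, for every $w$,

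$$\Pr(X_{t'}\notin U_w)\ge\frac{32}{33}\cdot\frac18\cdot\frac14=\frac1{33}.$$

Thus there are at most three critical times.

If $t$ is not critical, each $z_j[t+1]$ is a sum of $n$ independent indicators, with mean at most $n(1/2-1/198)$. Hoeffding's inequality gives $\Pr(z_j[t+1]\ge n/2)\le\exp(-n/19602)$.

If $t$ is critical, condition on the positions at time $t$. A count with conditional mean at most $n/4$ reaches $n/2$ with probability at most $\exp(-n/8)$. At most three counts have larger mean, and each of them has variance $V\ge n/8$ because $b_{lj}\le1/2$. The characteristic function of such a count has modulus at most $\exp(-2V\sin^2(\theta/2))$. By Fourier inversion, it equals $p$ or $2p$ with probability $O(n^{-1/2})$.

Altogether,

$$\Pr(\sigma_p\le k)\le O(n^{-1/2})+kn\exp(-n/19602).$$

For $k=\lceil2\exp(n/20000)\rceil$ and large $n$, this is at most $1/2$. ∎

*Proof of Theorem 1(a),(b).* Given the past and the destination of one token, all the others choose that destination with probability at most $2^{-(n-1)}$. Hence $\mathbb E\,\sigma_n\ge2^{n-1}$ for prime $n$. Propositions 1 and 2 now give both lower bounds.

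On the bidirectional star, each token is at the center after two steps with probability at least $1/4$, from any start. All tokens therefore meet within expected time $2\cdot4^n$, which levels the pieces. Visiting every node takes polynomial expected time, and Remark 1 gives the upper bounds. ∎

**Remark 2.** For prime $n$, the event used in [4] is the right one on every digraph: $W(\mathcal G_d)$ exceeds $\mathbb E\,\sigma_n$ by at most the expected time needed to visit all nodes afterwards. On the complete digraph, this gives $W=n^{n-1}+O(\log n)$.

## V. A DIGRAPH FOR THE REMAINING SIZES

From now on, $n$ is sufficiently large and is neither a prime nor twice a prime.

The digraph keeps almost all tokens on a short chain, where we only ask for even or nearly even splits. A polylogarithmic number of tokens lie on nodes from which any move is possible. Any prescribed behavior of these few tokens over $O(\log n)$ steps has inverse quasi-polynomial probability. We will prescribe that they sample the chain, prepare corrections and deliver them.

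Division by $n$ will be achieved by letting one chain node hold $m$ tokens on some occasions and $m'$ on others.

**Lemma 1.** *There are positive integers $m,m'$ with $|m-m'|\le3$ and $n\mid12mm'$, such that $m\le n/4$ or $m=n/3$.*

*Proof.* If $3\mid n$, take $m=m'=n/3$. If $4\mid n$, take $m=m'=n/4$. Otherwise, the odd part $n'$ of $n$ is composite and coprime to 6, and $n\mid2n'$. If $p^2\mid n'$ for a prime $p$, take $m=m'=n/p$.

In the remaining case, $n'=ab$ with $a,b\ge5$ coprime. Choose $r\equiv0\pmod a$ with $r\equiv1\pmod b$. By the pigeonhole principle, there is $h\in\{1,2,3\}$ such that the distance $m$ from $hr$ to $n'\mathbb Z$ is at most $n'/4$. Then $a\mid m$ and $m\equiv\pm h\pmod b$, so $m\ge5$. Take $m'=m\mp h$, which is a multiple of $b$. ∎

Note that $m\ge\sqrt{n/12}-3$. Set $s=0$ if $m\le n/4$, and $s=1$ if $m=n/3$. Let

$$\lambda=\lceil\log_2n\rceil,\qquad F=\text{the power of two in }[\lambda^8,2\lambda^8),\qquad Q=\lambda^2F.$$

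**Digraph.** It is determined by an integer $N$ and a set $A\subseteq\{2,\dots,N-1\}$.

- The *chain* is the path $u_0\to u_1\to\dots\to u_N$. For $2\le j<N$, node $u_j$ has one further edge, to $u_0$ if $j\in A$ and to $u_1$ otherwise.
- There are $3000Q$ *free* nodes, each with edges to all other nodes. They include the *reservoir* $u_N$ and a *depot* $u_{N+1}$, but none of $u_0,\dots,u_{N-1}$.
- The remaining nodes, at least $n/2$ of them, are *padding*. Each has a single outgoing edge, to $u_1$.

**Home configuration.** Node $u_j$ holds $\zeta_j$ tokens and all other nodes are empty, where

$$\zeta_0=2f_0,\quad\zeta_1=2f_1,\quad\zeta_j=3f_j\ (2\le j<N),\quad\zeta_N=Z,\quad\zeta_{N+1}=K.$$

**Idle step.** For $j<N$, node $u_j$ keeps $f_j$ tokens and sends $f_j$ along each outgoing edge. The reservoir sends $g_j$ tokens to $u_j$ for each $j<N$ and keeps the rest. The depot keeps its tokens. Put $H=\sum_{j<N}g_j$.

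**Lemma 2.** *The parameters can be chosen so that the home configuration has $n$ tokens, the idle step preserves it, and:*

1. *$8\le N\le\lambda-2$ and $\zeta_1\ge n/4$;*
2. *$Z/2$ and all $g_j$ are multiples of $F$, and $g_j\ge2\lambda F$;*
3. *$\lambda F\le K<(\lambda+2)F$, $\ 100Q\le H\le200Q$, and $900Q\le Z\le1800Q-K$;*
4. *$|m-\zeta_s|\le g_s$ and $|m'-\zeta_s|\le g_s$.*

*Proof.* Define reals $m_0,m_1$ by $m_s=m$ and $m_0+\frac52m_1=n-1000Q$. Then $m_1\ge0.29n$ and $\sqrt n/4\le m_0\le n/4$.

Let $f_1$ be $m_1/2$ rounded down to a multiple of $F$. For $j\ge2$, choose $g_j\in\{2\lambda F,(2\lambda+1)F\}$ so that

$$f_j=(f_{j-1}+g_j)/2\tag{1}$$

is a multiple of $F$. Let $N-1$ be the first index with $f_{N-1}\le200Q$, and set $H=f_{N-1}>100Q$. Item 1 follows from $f_12^{1-j}\le f_j\le f_12^{1-j}+3\lambda F$. With $\bar g=\sum_{j=2}^{N-1}g_j\le3Q$, summing (1) gives

$$\sum_{j=2}^{N-1}f_j=f_1-H+\bar g.\tag{2}$$

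Start from $m_0/2-H/10\in[0,f_1)$ and subtract $f_2,\dots,f_{N-1}$ in turn, whenever the result stays nonnegative. Let $A$ contain the indices used. Since $f_{j-1}\le2f_j$, the remainder after stage $j$ is below $f_j$. Thus

$$m_0/2=\sum_{j\in A}f_j+r,\qquad0.1H\le r<1.1H.$$

Let $g_0$ be $\min(r,0.9H)$ rounded down to a multiple of $F$. Set

$$f_0=g_0+\sum_{j\in A}f_j,\qquad g_1=H-g_0-\bar g\ge7Q.$$

Inflow equals outflow at $u_0$ and $u_N$ by these definitions, at $u_2,\dots,u_{N-1}$ by (1), and at $u_1$ by (2).

We have $0\le m_1-\zeta_1<2F$. The nonnegative difference $m_0-\zeta_0=2(r-g_0)$ is below $2F$ if $r\le0.9H$, and below $0.4H+2F$ otherwise. In all cases $0\le m_i-\zeta_i\le g_i/2$ for $i=0,1$, which gives item 4.

By (2), the nodes $u_0,\dots,u_{N-1}$ hold $\zeta_0+5f_1-3(H-\bar g)$ tokens. This falls short of $m_0+\frac52m_1$ by between $0$ and $800Q$, so between $1000Q$ and $1800Q$ tokens remain. Choose an integer $K\in[\lambda F,(\lambda+2)F)$ so that the rest, $Z$, is a multiple of $2F$. ∎

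A *step* specifies how many tokens go from each node to each destination. Call it *admissible* if:

- the padding is empty, and the free nodes hold at most $2000Q$ tokens;
- $u_s$ forwards a number of tokens within $150Q$ of half its tokens;
- every other $u_j$ with $j<N$ divides its tokens evenly among its destinations.

Given the token counts before it, an admissible step has probability at least

$$n^{-2000Q}\,(n+1)^{-2N}\,n^{-151Q}\ge n^{-3000Q}.\tag{3}$$

For the first factor, a token on a free node makes any specified move with probability $1/n$. For the second, the most even split is the likeliest of at most $(n+1)^2$ outcomes. For the third, consecutive binomial coefficients differ by a factor of at most $n$.

## VI. CONVERGENCE ON THE CONSTRUCTED DIGRAPH

We work with the unrounded process until the final proof. A *loop* is a sequence of admissible steps from the home configuration back to it. At home, let $c$ be the value of the depot's tokens and $y_j$ the mass at $u_j$. Define the *deviation* $x\in\mathbb R^{N+1}$ by

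$$x_j=y_j-c\,\zeta_j,\qquad0\le j\le N.$$

Adding a constant to all values commutes with every step, so each loop acts on $x$ by a matrix. All values are equal exactly when $x=0$. We therefore seek a short loop whose matrix is zero.

The next lemma prepares prescribed mixtures. It is a version of digit-by-digit dilution [9], arranged like the interval algorithm of [10].

**Lemma 3.** *Suppose tokens of type $i$ have value $\theta_i$, for $1\le i\le I$. Let $\beta\ge2$ and $L\ge1$ be integers. Let $\alpha_i\ge0$ be multiples of $\beta^{-L}$ with integer sum $\kappa$. Then $L$ rounds of averaging in disjoint groups produce $\kappa$ tokens of total mass $\sum_i\alpha_i\theta_i$, using at most $\alpha_i+\beta IL$ tokens of type $i$. The groups do not depend on the values $\theta_i$.*

*Proof.* Color $[0,\kappa)$ by consecutive half-open intervals of lengths $\alpha_i$. Take the $\kappa$ unit intervals as roots, and recursively cut every interval containing more than one color into $\beta$ equal children. Fewer than $I$ intervals are cut at each depth, and none at depth $L$.

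Put a token of type $i$ on each leaf of color $i$. At most $\alpha_i$ of these leaves are roots, and at most $\beta IL$ are not. Proceeding upward one depth per round, average the tokens of the children of each cut interval and assign one of them to that interval. Each interval's token then has the mean value of its colors. The root tokens form the required batch. ∎

We now show that loops realize a large class of matrices, up to scale. The plan of observing a state and then cancelling it comes from classical deadbeat control. The difficulty here is that tokens can form only convex combinations.

**Proposition 3.** *Fix a positive integer $C_0$ and let $n$ be sufficiently large. Let $M$ be an $(N+1)\times(N+1)$ integer matrix whose entries are at most $n^{C_0}$ in absolute value and whose column sums are all $1$ modulo $n$. Then some loop of length $O(\lambda)$ has matrix $\varepsilon M$ for a scalar $\varepsilon$.*

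*Proof.* We may assume $c=0$, so the total mass is $S=\mathbf 1^{\rm T}x$. Write $\mathbf 1^{\rm T}M=\mathbf 1^{\rm T}-n\nu^{\rm T}$ with $\nu$ integral. Put

$$J=(C_0+13)\lambda,\qquad\rho=2^{-J}\lfloor2^J/n\rfloor,\qquad\varepsilon=1-n\rho\in[0,n^{-C_0-12}].$$

With the convention $(Mx)_{N+1}=0$, our target masses are

$$Y_l=\zeta_l(\rho S+\varepsilon\nu^{\rm T}x)+\varepsilon(Mx)_l,\qquad0\le l\le N+1.$$

They sum to $S$ and have deviation $\varepsilon Mx$.

The loop has four phases. Tokens outside the chain form the *stock*. There are enough free nodes to keep stock tokens apart, or to average any disjoint groups of them in one step. Let $\gamma=6Z/F=O(\lambda^2)$. In every phase, the fraction of its tokens that a chain node sends to a chain node will be a multiple of $1/\gamma$.

**Phase 1. Sampling.** At times $t=0,\dots,N$, perform the idle step with one change. The reservoir sends to the stock $F$ of the tokens it would have kept, and receives $F$ depot tokens of value zero. The sampled value is $\xi_t=y_N[t]/Z$.

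During this phase the chain masses obey $y[t+1]=Py[t]$ for a fixed matrix $P$. We have $P_{j+1,j}\in\{1/2,1/3\}$ and $P_{j+1,i}=0$ for $i<j$. Hence, for $0\le t\le j<N$,

$$y_j[t]=P_{j+1,j}^{-1}\Big(y_{j+1}[t+1]-\sum_{i>j}P_{j+1,i}\,y_i[t]\Big).$$

By downward induction on $j$, every $x_j=y_j[0]$ is a linear combination of $\xi_0,\dots,\xi_N$ with coefficients in $\gamma^{-N}\mathbb Z$. For $j\ge1$ the sum has at most two nonzero terms, so the coefficients grow by a factor of at most 9 per level. For $j=0$ the factor is at most $2(N+1)$. The coefficients are thus bounded by $2(N+1)9^NZ\le n^4$.

In particular, $x\mapsto\xi$ is a linear bijection. Call the input with $\xi=e_t$ the *$t$-th test input*. For a test input, all token values are bounded by $n^4$ in absolute value at all times.

The stock now has $F$ tokens of each value $\xi_t$, and $K'=K-(N+1)F\ge F$ tokens of value zero.

**Phase 2. Waiting.** Perform $\tau$ idle steps. On the chain, the idle matrix is column stochastic and fixes $(\zeta_0,\dots,\zeta_N)$. From $u_j$ with $j<N$, at least $1/6$ of the mass is at $u_1$ two steps later. Since $H/Z\ge1/18$, at least $1/108$ of the mass of any chain node is at $u_1$ three steps later.

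Every three steps therefore contract zero-sum vectors by $107/108$ in $\ell^1$. We can thus choose $\tau=O(\lambda)$ so that, for every test input, the chain values end in an interval of length $n^{-5}$.

**Phase 3. Mixing.** Perform one more idle step, in which the reservoir also sends to the stock $Z/2$ of the tokens it would have kept. Call their value $\omega$. For the next $L$ steps the chain continues its idle transmissions, with $Z/2\ge H$ tokens in the reservoir. No stock token enters the chain, so for test inputs all chain values stay within $n^{-5}$ of $\omega$. Meanwhile, the stock prepares the batches specified below.

**Phase 4. Delivering.** In one last step, $u_0,\dots,u_{N-1}$ split evenly and the reservoir keeps all its tokens. The stock sends a batch of $\kappa_l$ tokens to $u_l$, where

$$\kappa_l=g_l\ (l<N),\qquad\kappa_N=Z/2-H,\qquad\kappa_{N+1}=K.$$

This uses all $Z/2+K$ stock tokens and restores the home configuration. Note that every $\kappa_l\ge K$.

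**Composition of the batches.** Let $R_l$ be the mass of the $\zeta_l-\kappa_l$ tokens that reach $u_l$ from the chain in the last step. Batch $l$ must have mass $Y_l-R_l$. Define

$$\alpha_{l,\omega}=\kappa_l-\rho\zeta_lK\ge0.$$

Since $\xi$ is a coordinate system, there are unique numbers $\alpha_{l,t}$, independent of $x$, such that

$$Y_l-R_l=\alpha_{l,\omega}\,\omega+\sum_{t=0}^N\alpha_{l,t}\,\xi_t.\tag{4}$$

The zero tokens receive the remaining weight $\alpha_{l,\circ}=\kappa_l-\alpha_{l,\omega}-\sum_t\alpha_{l,t}$. To apply Lemma 3, we check signs, denominators and supply.

*Signs.* Evaluate (4) at the $t$-th test input. Up to errors of at most $n^{-4}$ each,

$$S\approx F+(n-K)\omega,\qquad Y_l\approx\zeta_lS/n,$$
$$R_l\approx(\zeta_l-\kappa_l)\omega,\qquad\alpha_{l,\omega}\,\omega\approx(\kappa_l-\zeta_lK/n)\omega.$$

The estimates on the left follow from Phases 2 and 3, and those on the right from the bound on $\varepsilon$. The terms in $\omega$ cancel, leaving

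$$|\alpha_{l,t}-\zeta_lF/n|\le n^{-3},\qquad|\alpha_{l,\circ}-\zeta_lK'/n|\le n^{-2}.\tag{5}$$

All weights are therefore nonnegative, whatever the value of $L$.

*Denominators.* After $r$ steps, chain masses have $\xi$-coefficients in $\gamma^{-N-r}\mathbb Z$. The same holds for $R_l$ with $r=N+\tau+L+3$. Moreover, $\gamma$ is even, $1/Z=6/(\gamma F)$, and $F\mid2^\lambda$. Hence all weights lie in $\gamma^{-L-L_0}\mathbb Z$, where

$$L_0=2N+\tau+J+\lambda+3=O(\lambda).$$

Choose $L=L_0$ and $\beta=\gamma^2$. Every weight is then a multiple of $\beta^{-L}$.

*Supply.* Prepare the batches with $l\ne1$ in parallel by Lemma 3, with $I=N+3$ types. For each type, the total overhead is at most $(N+1)\beta IL=O(\lambda^7)$, which is below $F/8$.

For each type, the weights summed over all $l$ exceed the available stock by at most one, while the weight for $l=1$ is at least $F/5$. For the samples $\xi_t$ and the zero tokens, this follows from (5) and $\zeta_1\ge n/4$. For $\omega$, it follows from $\sum_l\alpha_{l,\omega}=Z/2+\varepsilon K$ and $\alpha_{1,\omega}\ge g_1-K\ge F$. Since batch 1 is not being prepared, the stock suffices.

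Exactly $\kappa_1$ stock tokens are left over, including the by-products of mixing. Send them all to $u_1$. Every other node ends with its target mass, so by conservation $u_1$ does too. ∎

A matrix allowed in Proposition 3 cannot be zero, because its column sums are $1$ modulo $n$. Lemma 1 lets us get past this restriction.

**Proposition 4.** *There is a loop of length $O(\lambda)$ whose matrix is zero.*

*Proof.* For a rational vector $x$, let $\langle x\rangle$ be the additive group generated by its entries. Consider a loop that leaves the depot untouched and has a column stochastic matrix $D$. Say that it *supplies* the positive integer $a$ if $1/a\in\langle D(e_i-e_5)\rangle$ for some $i$.

**Step 1. Nine short loops.** The idle step supplies 6, since $D(e_1-e_5)$ has entry $1/2$ at $u_2$ and entry $-1/3$ at $u_6$.

For $\mu\in\{m,m'\}$ and $\delta\in\{0,1\}$, put $\Delta=\mu-\zeta_s$ and $\varphi=f_s+\delta$. Modify two idle steps as follows.

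- In the first, the reservoir sends $g_s+\Delta$ tokens to $u_s$, which then holds $\mu$ tokens.
- In the second, $u_s$ forwards $\varphi$ tokens and keeps the rest. The reservoir sends $g_s-\Delta+\delta$ tokens to $u_s$ and $g_{s+1}-\delta$ to $u_{s+1}$.

By Lemma 2, this is a loop. Apply it to $e_s-e_5$. After one step, all masses lie in $\frac16\mathbb Z$, the reservoir has mass zero, and $u_s$ has mass $1/2$ or $1/6$. After two steps, $u_7$ has mass $-1/9$. The mass at $u_{s+1}$ is $\varphi/(2\mu)$ or $\varphi/(6\mu)$, modulo $\frac1{36}\mathbb Z$. The generated group thus contains $1$ and $18\varphi/\mu$, so the loop supplies the reduced denominator $a_{\mu,\delta}$ of $18\varphi/\mu$.

The two fractions for $\delta=0,1$ differ by $18/\mu$, so $\mu\mid18a_{\mu,0}a_{\mu,1}$. Take these four loops together with five idle steps, and let $a_1,\dots,a_9$ be the integers they supply. Since $n\mid12mm'$ and $12\cdot18^2\mid6^5$,

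$$n\mid a_1a_2\cdots a_9.\tag{6}$$

**Step 2. Multiplying denominators.** Suppose $x$ is rational, $\mathbf 1^{\rm T}x=1$, and $1/d\in\langle x\rangle$ for a positive integer $d$. Suppose $D$ supplies $a$ through $w=D(e_i-e_5)$. Choose an integer vector $\nu$ with $\nu^{\rm T}x=1/d$. For an integer $h$, the matrix

$$M=e_5\mathbf 1^{\rm T}+h(e_i-e_5)\nu^{\rm T}$$

has column sums one, and

$$x'=DMx=De_5+(h/d)w,\qquad\mathbf 1^{\rm T}x'=1.$$

Let $\operatorname{ord}_p$ denote the $p$-adic valuation. For each prime $p\mid ad$, some coordinate $l$ has $\operatorname{ord}_p(w_l/d)\le-\operatorname{ord}_p(ad)$. If two values of $h$ both give $\operatorname{ord}_p(x'_l)>-\operatorname{ord}_p(ad)$, subtraction shows that they are congruent modulo $p$. By the Chinese remainder theorem, some $h\in[0,ad)$ avoids these bad classes for all $p\mid ad$. For this $h$, the least common denominator of $x'$ is a multiple of $ad$. Since $1\in\langle x'\rangle$, we obtain $1/(ad)\in\langle x'\rangle$.

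**Step 3. Reaching zero.** First apply $e_0\mathbf 1^{\rm T}$, which sends every deviation to a multiple of $e_0$. Starting from $x=e_0$ and $d=1$, apply Step 2 with each of the nine loops. By (6), the resulting $x$ satisfies $\mathbf 1^{\rm T}x=1$ and $\nu^{\rm T}x=1/n$ for some integer vector $\nu$. The matrix $e_0(\mathbf 1-n\nu)^{\rm T}$ annihilates $x$, and its column sums are $1$ modulo $n$.

It remains to bound the entries. All the numbers $a,d,h$ are $n^{O(1)}$, as are the common denominators of the matrices $D$. The formula for $x'$ shows the same for the entries and common denominator of each $x$. Reduce each $\nu$ modulo that denominator. The new value of $\nu^{\rm T}x$ differs from the required one by an integer of size $n^{O(1)}$, which we remove by adding a multiple of $\mathbf 1$ to $\nu$.

Thus Proposition 3 applies, with an absolute $C_0$, to all eleven integer matrices used. Its scalar factors do not affect the vanishing of the product. ∎

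*Proof of Theorem 1(c).* We return to the random, quantized algorithm.

**Reaching home.** From any node, a token is at $u_1$ two steps later with probability at least $1/6$. From a free node, this is achieved by passing through the padding. Hence two entries in the same row of $\mathcal B^t$ differ by at most $(5/6)^{\lfloor t/2\rfloor}$. Following the chain from $u_1$ to the reservoir also shows that, for $t\ge N+2$,

$$(\mathcal B^t)_{lj}\ge\frac{3^{-N}}{6n}\ge n^{-3}\quad\text{for all }l,j.\tag{7}$$

For some $t_0=O(\lambda)$, any two entries in a row of $\mathcal B^{t_0}$ therefore have ratio at least $1-1/(2n)$. The $n$ tokens are independent. So the probability of being home after $t_0$ steps, from any configuration, is at least half of the corresponding probability from home. By (3), applied to $t_0$ idle steps, the latter is at least $n^{-3000Qt_0}$.

**Following the loop.** Let $\ell=O(\lambda)$ be the length of the loop in Proposition 4. Whatever the past, a block of $t_0+\ell$ steps reaches home and then follows that loop with probability at least

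$$\tfrac12\,n^{-3000Q(t_0+\ell)}=\exp(-O(\lambda^{12})).$$

Such a block occurs within expected time $\exp(O(\lambda^{12}))$.

Start an unrounded copy at the beginning of the loop, with the same masses and token moves. It ends with every value equal to $q$. Averaging does not increase the largest difference between the two copies, and each rounding increases it by less than one. All pieces therefore end within $\ell+1$ of $q$, whatever the initial values were.

**Finishing.** We use the quadratic potential of [1]. The integer $\Phi=\sum(\text{piece}-\lfloor q\rfloor)^2$ is now $O(n\lambda^2)$. A node that receives two pieces differing by at least two strictly decreases $\Phi$. Any other node forwards the pieces it received unchanged.

If the pieces are not level, follow two that differ by at least two. With probability at least $1/36$, both tokens are at $u_1$ two steps later, and in that case $\Phi$ has decreased there or on the way. The pieces thus become level within $O(n\lambda^2)$ further expected steps. By (7), every node is then visited within polynomial expected time, and Remark 1 completes the proof. ∎

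**Remark 3.** The inputs in Proposition 1 are enormous, and the lower bounds say nothing about integer inputs of moderate range. The same proofs show that Theorem 1 also holds for the unrounded process with real inputs, where $T$ is the time until every node's most recent value is exactly $q$. There, the input $(1,0,\dots,0)$ already gives the lower bounds.

## VII. CONCLUSIONS

We have determined the network sizes for which mass splitting, with equal transmission probabilities, can have a subexponential convergence guarantee valid for all initial values. For large $n$, this is impossible on every digraph when $n$ is a prime or twice a prime. For all other large $n$, a specially constructed digraph has a quasi-polynomial guarantee.

The construction is asymptotic and is not proposed as a practical topology. We have not optimized the exponent 12, and we do not know whether a polynomial bound is possible for infinitely many $n$. We also leave open the exact exponential rates in the two exceptional cases, and the value of $W$ on complete digraphs of composite order.
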